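\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,boxedminipage}
\usepackage{hyperref}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newenvironment{mybox}
{\par\medskip\noindent\begin{boxedminipage}{\linewidth}}
{\end{boxedminipage}\par\medskip}

\begin{document}

\title{Estimating norms of operators factored through $\ell_1$:\\
an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
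\maketitle

\begin{abstract}
Brand\~ao and Harrow gave additive approximation schemes for the norm of a
linear map that comes with a bounded factorization through $\ell_1^n$, with
run-times governed by the Rademacher type of the target space. Their basic
example is the largest probability with which a bipartite one-way LOCC
measurement, given by its decomposition, accepts a separable state.

We give simpler proofs. For separable states we run a stochastic power method
on Bob's side and let Alice play a best response. The analysis bounds a single
second moment from above and from below. It uses no matrix concentration
inequality, semidefinite program or entropy. Both of the sparsification lemmas
of Brand\~ao and Harrow, for separable states and for general output norms, are
replaced by the inequality $\tr[\rho X]\le\tr X$ for states $\rho$ and
$X\ge0$. This step is randomized, as are the lemmas it replaces. For separable
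states we also give a deterministic version.
\end{abstract}

\section{Introduction}

The operator norm of a linear map $\Lambda:\cA\to\cB$ between normed spaces is
$\|\Lambda\|_{\cA\to\cB}=\max_{\|a\|_\cA\le1}\|\Lambda a\|_\cB$. Between
Euclidean spaces it is a singular value, but for many other norms it is hard
even to approximate. Brand\~ao and Harrow~\cite{BH15} showed that additive
approximations can be found in polynomial or quasipolynomial time when a bounded
factorization $\cA\to\ell_1^n\to\cB$ is known and $\cB$ has a small type
constant. The purpose of this paper is to prove this with fewer tools. We treat
the three versions of the problem that they consider, in increasing generality.

\medskip
\textbf{Optimization over Separable States:} A one-way LOCC (1-LOCC)
measurement on $\mathbb{C}^{d_1}\ot\mathbb{C}^{d_2}$ is an operator
\begin{equation}\label{eq:locc}
M=\sum_{i=1}^n X_i\ot Y_i,\qquad X_i\ge0,\qquad \sum_{i=1}^nX_i\le I,\qquad
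0\le Y_i\le I .
\end{equation}
Alice measures the first system and sends her outcome $i$ to Bob, who applies
the test $Y_i$ to the second. We wish to approximate
\begin{equation}
h_{\Sep}(M):=\max_{\alpha,\beta}\tr[M(\alpha\ot\beta)],
\end{equation}
where $\alpha,\beta$ range over density matrices. See \cite{HM13} for the many
problems related to this one. The first quasipolynomial-time algorithm for
1-LOCC $M$ is due to Brand\~ao, Christandl and Yard~\cite{BCY11}.

\medskip
\textbf{Maximum Output Norms:} Keep the $X_i$, but let the $Y_i$ be vectors in
a Banach space $\cB$. The task is now to maximize
$\|\sum_i\tr[X_i\rho]\,Y_i\|_\cB$ over density matrices $\rho$. When the $Y_i$
are states and the norm is a Schatten norm, this is the output purity of an
entanglement-breaking channel.

\medskip
\textbf{Operator Norms between Banach Spaces:} Finally, replace the density
matrices by the unit ball of a Banach space $\cA$, and Alice's measurement by a
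contraction from $\cA$ to $\ell_1^n$.

\subsection{Summary of Results}

\textbf{Separable states by the power method:} Given the decomposition
\eqref{eq:locc}, we find a product state whose value is within $\delta$ of
$h_{\Sep}(M)$ in time $\poly(d_1,d_2,n)\exp(O(\delta^{-2}\log n\log d_2))$
(Theorem~\ref{thm:basic}). This is Theorem~2 of \cite{BH15}. Our proof is one
short lemma and quotes no earlier result. A few more lines give a randomized
algorithm with run-time $\poly(n)\exp(O(\delta^{-2}\log d_1\log d_2))$
(Theorem~\ref{thm:sample}), which is within the bound of their Theorem~6.
Section~\ref{sec:det}, which is not needed elsewhere, removes the randomness.

\medskip
\textbf{General output norms without sparsification:} Suppose that the $X_i$ are
$d\times d$, that $\|Y_i\|_\cB\le1$, and that $\cB$ has type-$\gamma$ constant
$C$. We approximate the maximum output norm within $\delta$, with probability
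$0.99$, using $d^{O((C/\delta)^{\gamma/(\gamma-1)})}$ eigenvector computations
(Theorem~\ref{thm:general}). This is Theorem~14 of \cite{BH15}, which assumes
that the norm of $\cB$ is computable and has a quadratic modulus of smoothness.
We use smoothness only to differentiate the norm numerically, so it can be
dropped if norming functionals are computable.

\medskip
\textbf{General input spaces:} If $\cA$ and $\cB$ are $d$-dimensional and given
by norm oracles, the same argument proves Theorem~23 of \cite{BH15}. With
randomization it also replaces $n$ by $d$ in the base of the exponential
(Theorem~\ref{thm:inj}). In \cite{BH15} this saving was obtained only for
density-matrix inputs.

\medskip
We do not revisit the multipartite algorithm or the hardness results of
\cite{BH15}.

\subsection{Comparison with prior work}

The closest work is \cite{BH15}, which follows the net algorithms of Shi and
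Wu~\cite{SW12} and contains the simplest earlier proof that we know. It has three
steps. The input is sparsified, every distribution on Alice's outcomes is
approximated by an empirical one, and a convex program decides which empirical
distributions are nearly feasible.

Each step achieves more than is needed. We do not have to approximate Bob's
average operator in norm, only to find one vector on which it is large. We do
not have to test feasibility, since a best response is always feasible. And we
do not have to preserve the map on all inputs, only to guess a short sample from
one optimal input. Table~\ref{tab} lists the tools that are saved.

\begin{table}[h]
\centering
\begin{tabular}{p{4.1cm}p{6.5cm}p{4.3cm}}
\toprule
Step & In \cite{BH15} (their numbering) & Here\\
\midrule
Candidates for $h_{\Sep}$ & matrix Hoeffding bound (Lemmas 3, 4)
 & a second moment\\
From candidate to state & SDP or ellipsoid method (Lemmas 5, 21)
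 & a top eigenvector\\
Large $n$, for $h_{\Sep}$ & sparsification by matrix Hoeffding (Lemma 7)
 & $\tr[\rho X]\le\tr X$\\
Large $n$, for general $\cB$ & sparsification by matrix Hoeffding,
 symmetrization, a Banach-space Azuma inequality and a net of states (Lemma 22)
 & $\tr[\rho X]\le\tr X$\\
\bottomrule
\end{tabular}
\caption{The two proofs for density-matrix inputs. For general $\cB$ both also
use Maurey's sampling argument. For general $\cA$ both use the ellipsoid
method.}\label{tab}
\end{table}

The other proofs of the 1-LOCC result that we know analyze the semidefinite
hierarchy of \cite{DPS04} through quantum entropy
inequalities~\cite{BCY11,BH13,LW14}. They yield de Finetti theorems, which we do
not address, and the approach now extends to general LOCC
measurements~\cite{BR26}. The recent rounding algorithms of \cite{AHR26,JWX26}
need no locality assumption on $M$, but at constant error they take time
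exponential in roughly the square root of the local dimension.

The ingredients of our proof are known in other settings. The iteration
$v\mapsto(I+\delta Y_i)v$ is Oja's algorithm~\cite{Oja82}, which Jain et
al.~\cite{JJKNS16} analyze through moments of the unnormalized matrix product.
Bounding one potential from both sides is the usual argument for multiplicative
weights~\cite{AHK12}. Guessing a small sample and then taking best responses is
the algorithm of \cite{AIM14} for free games. Guessing a sample from an unknown
distribution by drawing from one that dominates it is a device from
clustering~\cite{KSS04}. Our dominating distribution $\tr X_i/d$ is the one that
\cite{BH15} uses to sparsify. Its analogue in Section~\ref{sec:inj}, and the
bound on its total mass, come from sensitivity sampling~\cite{DDHKM09,LS10}.
Lemma~\ref{lem:maurey} is Maurey's~\cite{Pis81}. Our contribution is to combine
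these ideas so that the tools in the middle column of Table~\ref{tab} become
unnecessary.

\subsection{Notation}

We write $\cD_d$ for the $d\times d$ density matrices, $e_j$ for the standard
basis vectors, and $B(V)$ and $V^*$ for the unit ball and the dual of a normed
space $V$. A norm without a subscript is the Euclidean norm of a vector or the
largest singular value of a matrix. Banach spaces are finite-dimensional and are
regarded as real vector spaces. A \emph{norming functional} of $y\in\cB$ is an
$f\in B(\cB^*)$ with $f(y)=\|y\|_\cB$.

Throughout, $0<\delta\le1$ and $n,d,d_1,d_2\ge2$. We always adjoin
$X_0:=I-\sum_{i=1}^nX_i$ and $Y_0:=0$, so that $\sum_{i=0}^nX_i=I$. Like
\cite{BH15}, we do not track numerical precision: we count arithmetic operations
and treat eigenvector computations and norm evaluations as exact.

\section{Warmup: the power method for bipartite separability}\label{sec:warmup}

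Let $M$ be as in \eqref{eq:locc} and put $h:=h_{\Sep}(M)\in[0,1]$. If Bob's state
is proportional to $vv^\dag$, where $0\ne v\in\mathbb{C}^{d_2}$, the best value
that Alice can achieve is
\begin{equation}\label{eq:val}
\val(v):=\Big\|\sum_i\frac{v^\dag Y_iv}{v^\dag v}\,X_i\Big\|\le h ,
\end{equation}
and she achieves it with a top eigenvector of this matrix. Call $v$ \emph{good}
if $\val(v)\ge h-\delta$, and \emph{bad} otherwise. Our task is to find a good
vector.

Let $k:=\lceil3\delta^{-2}\ln(2d_2)\rceil$. A \emph{seed} is a tuple
$(j,i_1,\dots,i_k)\in\{1,\dots,d_2\}\times\{0,\dots,n\}^k$. It generates the
nonzero vectors
\begin{equation}\label{eq:iter}
v_0:=e_j,\qquad v_t:=(I+\delta Y_{i_t})\,v_{t-1}\quad(1\le t\le k).
\end{equation}
We call the seed good if at least one of $v_0,\dots,v_{k-1}$ is good.

\begin{mybox}
\begin{algorithm}[Power method and best response]\label{alg:basic}\mbox{}
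\begin{description}
\item[Input:] $\{X_i\}$, $\{Y_i\}$ and a list of seeds.
\item[Output:] Pure states $\alpha\in\cD_{d_1}$ and $\beta\in\cD_{d_2}$.
\end{description}
\begin{enumerate}
\item For each seed in the list, compute $v_0,\dots,v_{k-1}$. Among all these
vectors let $v$ maximize $\val(v)$.
\item Return $\beta=vv^\dag/v^\dag v$ and the projector $\alpha$ onto a top
eigenvector of $\sum_i\tr[\beta Y_i]X_i$.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}[{\cite[Theorem 2]{BH15}}]\label{thm:basic}
Let $M$ be given in the form \eqref{eq:locc}. On the list of all seeds,
Algorithm~\ref{alg:basic} takes time
$\poly(d_1,d_2,n)\exp(O(\delta^{-2}\log n\log d_2))$, and its output satisfies
\begin{equation}\label{eq:goal}
h_{\Sep}(M)-\delta\le\tr[M(\alpha\ot\beta)]\le h_{\Sep}(M).
\end{equation}
\end{thm}

Fix an optimal product state $\alpha_*\ot\beta_*$, which we may take to be pure,
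and let $p_i:=\tr[\alpha_*X_i]$ for $0\le i\le n$. If the indices in
\eqref{eq:iter} are drawn from $p$, the mean of $v_t$ grows at the rate
$1+\delta h$. Bad vectors grow too slowly to account for this. The following
lemma makes the comparison precise.

\begin{lem}\label{lem:key}
Draw $j$ uniformly and $i_1,\dots,i_k$ from $p$, all independently. Then the seed
is good with probability at least $6^{-k}$.
\end{lem}

\begin{proof}
Put $g:=1+2\delta h\in[1,3]$. The matrix $\bar Y:=\sum_ip_iY_i\ge0$ has largest
eigenvalue $h$, and $\E[v_k\mid j]=(I+\delta\bar Y)^ke_j$ by independence. By
Jensen's inequality,
\begin{equation}\label{eq:lower}
\E\|v_k\|^2\ge\frac1{d_2}\sum_j\|(I+\delta\bar Y)^ke_j\|^2
=\frac{\tr[(I+\delta\bar Y)^{2k}]}{d_2}\ge\frac{(1+\delta h)^{2k}}{d_2}
\ge\frac{g^k}{d_2}.
\end{equation}

In the other direction, $(I+\delta Y_i)^2\le(1+\delta^2)I+2\delta Y_i$, so every
$v\ne0$ satisfies
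\begin{equation}\label{eq:step}
\sum_i\|(I+\delta Y_i)v\|^2\,X_i\le\big(1+2\delta\val(v)+\delta^2\big)\|v\|^2\,I .
\end{equation}
If $v$ is bad, taking the trace against $\alpha_*$ gives
$\sum_ip_i\|(I+\delta Y_i)v\|^2\le(g-\delta^2)\|v\|^2$. Let $\chi_t$ be the
indicator that $v_0,\dots,v_{t-1}$ are all bad, with $\chi_0=1$. The pair
$(\chi_{t+1},v_t)$ is independent of $i_{t+1}$, and $\chi_{t+1}\le\chi_t$. Hence
$\E[\chi_{t+1}\|v_{t+1}\|^2]\le(g-\delta^2)\E[\chi_t\|v_t\|^2]$, and so
\begin{equation}\label{eq:upper}
\E[\chi_k\|v_k\|^2]\le(g-\delta^2)^k\le g^ke^{-k\delta^2/3}\le\frac{g^k}{2d_2}.
\end{equation}

Subtract \eqref{eq:upper} from \eqref{eq:lower} and use $\|v_k\|^2\le4^k$. This
gives $4^k\Pr[\chi_k=0]\ge1/(2d_2)\ge e^{-k/3}$. The lemma follows because
$4e^{1/3}<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
By Lemma~\ref{lem:key} a good seed exists, so the vector $v$ chosen by the
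algorithm is good. Since $\tr[M(\alpha\ot\beta)]=\val(v)$, this proves
\eqref{eq:goal}. There are $d_2(n+1)^k$ seeds, and each takes time
$k\poly(d_1,d_2,n)$.
\end{proof}

\subsection{Sampling in place of sparsification}

When $n$ is large we try only a random list of seeds. We do not know $p$, but it
is dominated by a distribution that we do know:
\begin{equation}\label{eq:dom}
p_i=\tr[\alpha_*X_i]\le\tr X_i=d_1\mu_i,\qquad\text{where }
\mu_i:=\frac{\tr X_i}{d_1}\quad(0\le i\le n).
\end{equation}

\begin{thm}[{cf.\ \cite[Theorem 6]{BH15}}]\label{thm:sample}
Let $M$ be given in the form \eqref{eq:locc}. Run Algorithm~\ref{alg:basic} on
$5(6d_1)^k$ seeds, drawing every $j$ uniformly and every $i_t$ from $\mu$, all
independently. This takes time $\poly(n)\exp(O(\delta^{-2}\log d_1\log d_2))$,
and \eqref{eq:goal} holds with probability at least $0.99$.
\end{thm}

\begin{proof}
By \eqref{eq:dom}, each seed is at least $d_1^{-k}$ times as likely as it was in
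Lemma~\ref{lem:key}. Each trial is therefore good with probability at least
$(6d_1)^{-k}$, and all of them fail with probability at most $e^{-5}<0.01$. The
total time is $(6d_1)^k\,k\poly(d_1,d_2,n)$.
\end{proof}

Theorem~6 of \cite{BH15} is stated with the larger exponent
$O(\delta^{-2}\log d_1\log(d_1d_2))$, and its algorithm is also randomized.

\subsection{Removing the randomness}\label{sec:det}

A good seed can also be built one entry at a time, as in the method of
conditional expectations. As a by-product we recover the algorithmic result of
\cite{BCY11} that the value $h_{\Sep}(M)$ can be estimated without knowing the
decomposition.

\begin{thm}\label{thm:det}
Given $M$ in the form \eqref{eq:locc}, states satisfying \eqref{eq:goal} can be
found deterministically in time $\poly(n)\exp(O(\delta^{-2}\log d_1\log d_2))$.
Given only the matrix $M$ and the promise that it has such a form, $h_{\Sep}(M)$
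can be estimated within $\delta$ deterministically in time
$\exp(O(\delta^{-2}\log d_1\log d_2))$.
\end{thm}

\begin{proof}
Define $d_1^md_2\times d_1^m$ matrices $K_m(v)$, linear in $v$, by
\[
K_0(v):=v,\qquad K_m(v):=\sum_iX_i\ot K_{m-1}\big((I+\delta Y_i)v\big).
\]
By linearity,
$K_m(v)=\sum_{l=1}^{d_2}\big[(I\ot e_l^\dag)(I+\delta M)(I\ot v)\big]\ot K_{m-1}(e_l)$.
Thus we can tabulate all $K_m(e_l)$ with $m\le k$ from $M$ alone, in time
$\poly(d_1^k,d_2)$. In the same time we can evaluate
$R_m(v):=\|K_m(v)\|^2/\|v\|^2$. Note that $R_0=1$.

For any matrices $Z_i$ of a common shape,
$\|\sum_iX_i\ot Z_i\|^2\le\big\|\sum_i\|Z_i\|^2X_i\big\|$. Indeed,
$\sum_iX_i\ot Z_i$ is the product of the block row $(\sqrt{X_i}\ot I)_i$, which
has norm $1$, and the block column $V=(\sqrt{X_i}\ot Z_i)_i$, which has
$V^\dag V\le\sum_i\|Z_i\|^2X_i\ot I$. Together with \eqref{eq:step} this gives
\[
R_m(v)\le\big(1+2\delta\val(v)+\delta^2\big)\max_iR_{m-1}\big((I+\delta Y_i)v\big).
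\]
Choose $j$ to maximize $R:=R_k(e_j)$, and then choose each $i_t$ in turn to
maximize $R_{k-t}(v_t)$. For this seed,
\begin{equation}\label{eq:greedy}
R\le\prod_{t=0}^{k-1}\big(1+2\delta\val(v_t)+\delta^2\big)\le(g+\delta^2)^k .
\end{equation}
Write $\alpha_*=aa^\dag$. Induction on $m$ shows that
$(a^{\ot m}\ot I)^\dag K_m(v)\,a^{\ot m}=(I+\delta\bar Y)^mv$. The estimates in
\eqref{eq:lower} and \eqref{eq:upper} then give $R\ge g^k/d_2>(g-\delta^2)^k$.
So some factor in \eqref{eq:greedy} exceeds $g-\delta^2$, which means that the
seed is good. Running Algorithm~\ref{alg:basic} on it proves the first claim.
For the second, $|R^{1/k}-g|\le\delta^2$, so $(R^{1/k}-1)/(2\delta)$ is within
$\delta/2$ of $h$.
\end{proof}

\section{Generalized algorithm for output norms of nontrivial type}

Now let $X_1,\dots,X_n\ge0$ be $d\times d$ matrices whose sum is at most $I$, and
let $Y_1,\dots,Y_n$ lie in a Banach space $\cB$. We wish to estimate
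\begin{equation}\label{eq:gen}
h:=\max_{\rho\in\cD_d}\|\Lambda(\rho)\|_\cB,\qquad\text{where }
\Lambda(\rho):=\sum_i\tr[X_i\rho]\,Y_i\quad\text{and}\quad\|Y_i\|_\cB\le1 .
\end{equation}
The last condition is only a normalization. For general $Y_i$, rescale and
replace $\delta$ by $\delta/\max_i\|Y_i\|_\cB$; if this ratio exceeds $1$, any
state is an acceptable answer.

\begin{dfn}
Let $1<\gamma\le2$. The space $\cB$ has \emph{type-$\gamma$ constant} $C\ge1$ if
$\E\|\sum_t\eps_tz_t\|_\cB^\gamma\le C^\gamma\sum_t\|z_t\|_\cB^\gamma$ for all
finite sequences $z_t\in\cB$, where the $\eps_t$ are independent uniform signs.
It has \emph{modulus of smoothness at most $s\tau^2$} if
$\|u+z\|_\cB+\|u-z\|_\cB\le2+2s\|z\|_\cB^2$ for all $z$ and all unit vectors $u$.
\end{dfn}

From now on $\gamma':=\gamma/(\gamma-1)$ and
$k:=\lceil(16C/\delta)^{\gamma'}\rceil$. As in \cite{BH15}, the constants in
exponents may depend on $\gamma$. Bob's vector is replaced by a norming
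functional of an empirical average. The sampling and the best response are
unchanged.

\begin{mybox}
\begin{algorithm}[Maximum output norm]\label{alg:general}\mbox{}
\begin{description}
\item[Input:] $\{X_i\}$ and $\{Y_i\}$.
\item[Output:] A pure state $\rho\in\cD_d$ and its outcome probabilities
$\tr[X_i\rho]$.
\end{description}
\begin{enumerate}
\item Repeat $10d^k$ times:
\begin{enumerate}
\item Draw $i_1,\dots,i_k$ independently from $\mu_i=\tr X_i/d$, and set
$y=\frac1k\sum_tY_{i_t}$.
\item Compute numbers $c_i$ with $|c_i-f(Y_i)|\le\delta/4$ for all $i$, where $f$
is a norming functional of $y$.
\item Let $\rho$ project onto an eigenvector for the largest eigenvalue of
$\sum_ic_iX_i$.
\end{enumerate}
\item Return the $\rho$ for which $\|\Lambda(\rho)\|_\cB$ was largest.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}[{cf.\ \cite[Theorem 14]{BH15}}]\label{thm:general}
Let $\Lambda$ be as in \eqref{eq:gen}. Suppose that $\cB$ has type-$\gamma$
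constant $C$, and that its norm and vector operations take time $T$. Suppose also
that either
\begin{enumerate}
\item[(i)] $\cB$ has modulus of smoothness at most $s\tau^2$ for a known $s>0$, or
\item[(ii)] each $y\in\cB$ has a norming functional that can be evaluated, given
$y$, in time $T$.
\end{enumerate}
Then Algorithm~\ref{alg:general} can be run in time
$\poly(T,d,n)\exp(O((C/\delta)^{\gamma'}\log d))$, and with probability at least
$0.99$ its output satisfies $h-\delta\le\|\Lambda(\rho)\|_\cB\le h$.
\end{thm}

Case (i) is the theorem of \cite{BH15}, whose algorithm also samples at random.
Their stated run-time leaves out the $\poly(n)$ cost of reading and preprocessing
the input. Our factor $\poly(n)$ can be moved into such an additive term, because
$xy\le x^2+y^2$.

\subsection{A consequence for entanglement-breaking channels}

Write $\|Z\|_q=(\tr|Z|^q)^{1/q}$ for the Schatten norm. For $q<2$ it does not
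satisfy (i), even on diagonal $2\times2$ matrices, but (ii) covers all
$1<q<\infty$.

\begin{cor}[{cf.\ \cite[Corollary 16]{BH15}}]
Let a channel $\Lambda(\rho)=\sum_{i=1}^n\tr[X_i\rho]Y_i$ be given by a
measurement $\{X_i\}$ on $\mathbb{C}^{d_1}$ and states $Y_i\in\cD_{d_2}$. With
probability $0.99$ we can estimate $\max_\rho\|\Lambda(\rho)\|_q$ within $\delta$.
The time needed is $\poly(n,d_2)\,d_1^{O(q/\delta^2)}$ if $2\le q<\infty$, and
$\poly(n,d_2)\,d_1^{O((16/\delta)^{q/(q-1)})}$ if $1<q\le2$.
\end{cor}

\begin{proof}
The Schatten $q$-norm has type-2 constant $\sqrt{q-1}$ for $q\ge2$~\cite{BCL94}
and type-$q$ constant $1$ for $q\le2$~\cite{McC67}. A Hermitian $y\ne0$ has the
norming functional $Z\mapsto\tr[\sgn(y)|y|^{q-1}Z]/\|y\|_q^{q-1}$. Apply
Theorem~\ref{thm:general}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We need one standard lemma, which also underlies the nets of \cite{BH15}.

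\begin{lem}[Maurey]\label{lem:maurey}
Let $\cB$ have type-$\gamma$ constant $C$. Let $y$ be the average of $k$
independent copies $Z_1,\dots,Z_k$ of a random vector in $B(\cB)$ with mean $z$.
Then $\|y-z\|_\cB\le\delta/4$ with probability at least $1/2$.
\end{lem}

\begin{proof}
Let $Z_1',\dots,Z_k'$ be further independent copies. The differences $Z_t-Z_t'$
are symmetric and have norm at most $2$. Jensen's inequality and the definition
of type give
\[
k\E\|y-z\|_\cB\le\E\Big\|\sum_t(Z_t-Z_t')\Big\|_\cB
=\E\Big\|\sum_t\eps_t(Z_t-Z_t')\Big\|_\cB\le2Ck^{1/\gamma}\le\frac{k\delta}8 .
\]
Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\rho_*$ be optimal, and put $p_i:=\tr[X_i\rho_*]$ and
$z:=\Lambda(\rho_*)=\sum_ip_iY_i$. If the indices were drawn from $p$,
Lemma~\ref{lem:maurey} would give $\|y-z\|_\cB\le\delta/4$ with probability at
least $1/2$. Since $p_i\le\tr X_i=d\mu_i$, each round has this property with
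probability at least $d^{-k}/2$. Some round therefore has it, except with
probability at most $e^{-5}$. In that round
\begin{equation}\label{eq:norming}
f(z)\ge f(y)-\delta/4=\|y\|_\cB-\delta/4\ge h-\delta/2 .
\end{equation}
As $\rho$ maximizes $\sum_ic_i\tr[X_i\rho]$, we conclude that
\[
\|\Lambda(\rho)\|_\cB\ge f(\Lambda(\rho))\ge\sum_ic_i\tr[X_i\rho]-\frac\delta4
\ge\sum_ic_ip_i-\frac\delta4\ge f(z)-\frac\delta2\ge h-\delta .
\]

It remains to carry out step 1(b), which is immediate under (ii). If $y=0$, take
$f=0$ and $c_i=0$. Otherwise, under (i), set $u:=y/\|y\|_\cB$,
$\tau:=\delta/(8s)$ and $c_i:=(\|u+\tau Y_i\|_\cB-1)/\tau$. Any norming
functional $f$ of $y$ satisfies
\[
1+\tau f(Y_i)\le\|u+\tau Y_i\|_\cB\le2+2s\tau^2-\|u-\tau Y_i\|_\cB
\le1+\tau f(Y_i)+2s\tau^2 ,
\]
so $0\le c_i-f(Y_i)\le2s\tau=\delta/4$. Each of the $10d^k$ rounds thus takes
time $\poly(T,d,n,k)$.
\end{proof}

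\section{Algorithm for injective tensor norms}\label{sec:inj}

Finally, let $\cA$ and $\cB$ be $d$-dimensional Banach spaces. Suppose that we
are given $x_i^*\in\cA^*$ and $y_i\in\cB$ with
\begin{equation}\label{eq:fact}
\Lambda=\sum_{i=1}^ny_ix_i^*,\qquad\|y_i\|_\cB\le1,\qquad
\sum_{i=1}^n|x_i^*(a)|\le1\quad\text{for all }a\in B(\cA).
\end{equation}
We wish to estimate $\|\Lambda\|_{\cA\to\cB}$, which is the injective norm of
the tensor $\sum_ix_i^*\ot y_i$.

Even for a single term this requires maximizing a linear functional over
$B(\cA)$, so here, like \cite{BH15}, we use the ellipsoid method. We adopt the
convention that this method requires, and that is implicit in \cite{BH15}: in the
given coordinates, both norms are within a factor $2^{\poly(d)}$ of the Euclidean
norm. Given an oracle that evaluates such a norm to any requested accuracy, the
method finds a point of the unit ball that maximizes a given linear functional up
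to an additive $\eps$. The number of operations and oracle calls is polynomial in
the input size and $\log(1/\eps)$~\cite[Section 4.3]{GLS93}. In particular it
evaluates the dual norm, so a second application optimizes over the dual ball.

\begin{thm}[{cf.\ \cite[Theorem 23]{BH15}}]\label{thm:inj}
Let $\cA,\cB,\Lambda$ be as above. Suppose that the two norms can be evaluated in
times $T_\cA$ and $T_\cB$, and that $\cB$ has type-$\gamma$ constant $C$. Then
$\|\Lambda\|_{\cA\to\cB}$ can be estimated within $\delta$
\begin{enumerate}
\item[(a)] deterministically, in time
$T_\cA T_\cB\poly(d)\,n^{O((C/\delta)^{\gamma'})}$;
\item[(b)] with probability $0.99$, in time
$T_\cA T_\cB\poly(n)\,d^{O((C/\delta)^{\gamma'})}$.
\end{enumerate}
\end{thm}

Part (a) is the theorem of \cite{BH15}. Let $\Omega$ be the list of $2n+1$
vectors $0,\pm y_1,\dots,\pm y_n$.

\begin{mybox}
\begin{algorithm}[Operator norm from $\cA$ to $\cB$]\label{alg:inj}\mbox{}
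\begin{description}
\item[Input:] $\{x_i^*\}$, $\{y_i\}$ and a list of tuples in $\Omega^k$.
\item[Output:] A lower bound on $\|\Lambda\|_{\cA\to\cB}$.
\end{description}
\begin{enumerate}
\item For each tuple, let $y$ be its average. Find $f\in B(\cB^*)$ with
$f(y)\ge\|y\|_\cB-\delta/4$. Then find $a\in B(\cA)$ that maximizes
$f(\Lambda a)$ up to $\delta/4$.
\item Return the largest value of $\|\Lambda a\|_\cB$ obtained.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{proof}[Proof of Theorem~\ref{thm:inj}]
Let $a_*\in B(\cA)$ be optimal. Let $p$ be the distribution on $\Omega$ that gives
mass $|x_i^*(a_*)|$ to $\sgn(x_i^*(a_*))\,y_i$ and the remaining mass to $0$. Its
mean is $z:=\Lambda a_*$. By Lemma~\ref{lem:maurey}, a tuple drawn from $p$ has
$\|y-z\|_\cB\le\delta/4$ with probability at least $1/2$. For any such tuple,
\[
\|\Lambda a\|_\cB\ge f(\Lambda a)\ge f(z)-\frac\delta4\ge f(y)-\frac\delta2
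\ge\|y\|_\cB-\frac{3\delta}4\ge\|\Lambda\|_{\cA\to\cB}-\delta .
\]
Running Algorithm~\ref{alg:inj} on all $(2n+1)^k$ tuples proves (a).

For (b) we need a known distribution that dominates $p$. Following Auerbach, let
$u_1,\dots,u_d\in B(\cA)$ maximize $|\det(u_1,\dots,u_d)|$. (This basis is used
only in the analysis.) By Cramer's rule, every $a\in B(\cA)$ has coordinates in
$[-1,1]$ in this basis. Hence, by \eqref{eq:fact},
\[
\sum_{i=1}^n\|x_i^*\|_{\cA^*}\le\sum_{l=1}^d\sum_{i=1}^n|x_i^*(u_l)|\le d .
\]
Compute $w_i$ with $\|x_i^*\|_{\cA^*}\le w_i\le\|x_i^*\|_{\cA^*}+1/n$, so that
$\sum_iw_i\le d+1$. Let $\mu$ give mass $w_i/(2d+3)$ to each of $\pm y_i$, and the
remaining mass, which is at least $1/(2d+3)$, to $0$. Then $p\le(2d+3)\mu$. So
among $10(2d+3)^k$ tuples drawn independently from $\mu$, one has
$\|y-z\|_\cB\le\delta/4$, except with probability at most $e^{-5}$.
\end{proof}

\end{document}
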